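# Stepsize Schedules for Direction–Magnitude Decomposition: Polylogarithmic Convergence at Every Rank, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparameterized direction–magnitude decomposition (DMD) factorizes a positive semidefinite $m\times m$ matrix of rank $r_A$ by Riemannian gradient descent on an $m\times r$ orthonormal factor. Its known iteration bound is quadratic in the condition number $\kappa$. We show that changing only the stepsizes makes this dependence polylogarithmic. For $r_A\le r\le m/C_0$, with $C_0$ an absolute constant, we construct a randomized schedule, drawn in advance, that reaches error $\varepsilon$ from a random start in $\tilde O(\log^3(\kappa m))+O(\log\log(m/\varepsilon))$ iterations, with high probability and in exact arithmetic. The schedule needs only an interval containing the nonzero eigenvalues. Neither the rank nor any eigenvalue separation enters the bound. We also prove lower bounds. With $r_A$, $r$ and $m$ of order $\kappa$ and $\varepsilon=\kappa^{-6}$, every predetermined schedule needs $\Omega(\log\kappa)$ iterations on some instance. At $r=m-1$, every choice of stepsizes needs $\Omega(\sqrt\kappa)$. Extreme overparameterization can therefore slow optimally scheduled DMD superpolynomially.

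**Keywords.** matrix factorization, Riemannian gradient descent, stepsize schedules, period doubling, lower bounds

## 1. Introduction

Let $A\in\mathbb R^{m\times m}$ be positive semidefinite (PSD) of rank $r_A$, with nonzero eigenvalues in $[1/\kappa,1]$. Wei, Zhang, Li and He [1] factorize $A$ by solving

$$
\min_{X\in\mathsf{St}(m,r),\ \Theta\in\mathbb S^r}\ f(X,\Theta):=\tfrac14\|X\Theta X^\top-A\|_{\mathsf F}^2 .
$$

Their method, overparameterized DMD, moves $X$ by Riemannian gradient steps on a PCA objective and sets $\Theta=X^\top AX$. They prove a linear rate with $\kappa^2$ dependence, and their bound improves as $r$ grows. They conjecture that $\kappa^2$ can be lowered to $\kappa$ for well-separated spectra.

We ask how fast the same iteration can be when its stepsize may vary. Linearization suggests the answer $\sqrt\kappa$. Near a solution, stepsizes $\eta_t$ multiply the error at eigenvalue $\lambda$ by $\prod_t(1-\eta_t\lambda)$. This polynomial can be uniformly small on $[1/\kappa,1]$ only if its degree is $\Omega(\sqrt\kappa)$.

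The true dependence is much smaller. Under two alternating long stepsizes the solution is unstable, but the iteration has an orbit of period two. At one of its two points, the error is bounded in terms of the reciprocal stepsize, for all eigenvalues at once. We make DMD follow this orbit while the stepsizes grow geometrically.

**Table 1.** Iteration bounds. Here $L=\log(\kappa m/\delta)$, and $\delta$ controls the failure probability. The lower bounds concern inverse-polynomial accuracy.

| Method | Setting | Iterations |
|---|---|---|
| DMD, constant step [1] | random start, $r>r_A$, $r_A\le m/2$ | $O\big(\frac{m^2r^2r_A^2\kappa^2}{(r-r_A)^4}+\frac{mrr_A\kappa^2}{(r-r_A)^2}\log\frac1\varepsilon\big)$ |
| Riemannian momentum [3] | local start, $r=r_A$ | $\tilde O(\sqrt\kappa)$ |
| DMD, Algorithm 1 (Theorem 2) | random start, $r_A\le r\le m/C_0$ | $O\big(L^3\log^4L+\log\log\frac m\varepsilon\big)$ |
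| DMD, any predetermined steps (Theorem 4) | random start, $4C_0\le4r_A\le r\le m/C_0$ | $\Omega\big(\min\{\frac{\log\kappa}{\log(m/r)},\log r_A\}\big)$ |
| DMD, any steps (Theorem 5) | random start, $r=m-1$ | $\Omega(\min\{\sqrt\kappa,r_A\})$ |

The paper makes three contributions.

- **A polylogarithmic schedule.** For $r_A\le r\le m/C_0$, one schedule serves every rank and every spectrum in $[1/\kappa,1]$. It uses positive scalar stepsizes, without momentum, preconditioning or line search.
- **A logarithmic lower bound.** When the rank is polynomial in $\kappa$ and $m/r$ is a large constant, no predetermined schedule takes $o(\log\kappa)$ iterations. In this regime only the exponent of the logarithm remains open.
- **A cost of overparameterization.** At $r=m-1$ and $r_A>\sqrt\kappa$, the square-root barrier holds even for stepsizes chosen with full knowledge of the instance.

**Notational conventions.** We write $\|\cdot\|$ for the spectral norm, $\preceq$ for the PSD order, $\mathbb S^r$ for the symmetric $r\times r$ matrices, and $\mathsf{St}(m,r)$ for the $m\times r$ matrices with orthonormal columns. A scalar added to a matrix denotes a multiple of $I$. Matrix $O(\cdot)$ terms are measured in spectral norm. The constants $C,C_0,C_1,a_0$ and all implied constants are positive and absolute. We abbreviate $k=r_A$.

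## 2. Related work

**Low-rank factorization.** Overparameterization makes gradient descent on the symmetric Burer–Monteiro objective sublinear [5]. Stiefel-constrained factors restore a linear rate, with dependence $\kappa^4$ in [4] and $\kappa^2$ in [1]. Matrix preconditioners give polylogarithmic dependence on $\kappa$ [6] and, with Nyström initialization, quadratic convergence [7]. When $A$ has exactly low rank, a single step of subspace iteration already finds its range [8]. Like [1], we therefore study the capabilities of a particular gradient iteration, and we do not claim a faster way to factorize a fully observed matrix.

**Riemannian eigensolvers.** The direction update of DMD is gradient descent for the block Rayleigh quotient, with eigengap $1/\kappa$ when $r=r_A$. Linear rates for steepest descent on this objective are proved in [2]. Momentum gives a local $\tilde O(\sqrt\kappa)$ bound [3].

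**Long stepsizes.** Chebyshev stepsizes give $\sqrt\kappa$ on quadratics [9], and silver stepsizes accelerate smooth convex optimization [10]. Larger gains are known for objectives with a few separated scales [11], and for adaptive steps under quartic growth [12]. Our schedule is not adaptive, and the spectrum may fill $[1/\kappa,1]$ densely.

**Period-two dynamics.** Chen and Bruna [13] study period-two orbits beyond the edge of stability. The closest dynamical result is that of Lu, Diakonikolas and Wang [14]. They show that large-step Riemannian gradient descent on the sphere settles into such an orbit, and their lazy variant matches the complexity of power iteration. We also borrow an idea from dynamical systems: slow passage delays a bifurcation [15], and a small perturbation limits the delay [16]. Very long DMD steps turn out to imitate Heron's square-root iteration [17]. We know of no earlier rank-independent polylogarithmic bound for this iteration under predetermined stepsizes.

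## 3. DMD with scheduled stepsizes

### 3.1. Reformulation

Put $P=XX^\top$. With magnitude stepsize $\mu=2$, as in [1], a DMD iteration with direction stepsize $\eta$ is

$$
\tilde X=X+\eta(I-P)AX,\qquad X_+=\tilde X(\tilde X^\top\tilde X)^{-1/2},\qquad \Theta_+=X_+^\top AX_+ .
$$

We call this a *$c$-step* when $\eta=1/c$. A *random start* is a uniformly distributed point of $\mathsf{St}(m,r)$.

Write $A=U\Sigma U^\top$ with $U\in\mathsf{St}(m,k)$ and $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$, and define

$$
M=U^\top PU,\qquad V=\Sigma^{1/2}M\Sigma^{1/2},\qquad W=\Sigma-V .
$$

The PSD matrices $V$ and $W$ measure the parts of $A$ captured and missed by $X$.

**Lemma 1.** *If $\Theta=X^\top AX$, then $\frac14\mathsf{Tr}(\Sigma W)\le f\le\frac12\mathsf{Tr}(\Sigma W)$. For real $c\ne0$, a $c$-step gives*

$$
\begin{aligned}
V_+&=(W+c)\,J\,(W+c),& J&=(c^2+VW)^{-1}V,\\
W_+&=(V-c)\,\tilde J\,(V-c),& \tilde J&=(c^2+WV)^{-1}W.
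\end{aligned}\tag{1}
$$

*Moreover, $J=(W+c^2V^{-1})^{-1}$ if $V\succ0$, and $\tilde J=(V+c^2W^{-1})^{-1}$ if $W\succ0$.*

If $W$ and $c$ are both much smaller than $\Sigma$, then $V_+\approx(W+c)^2W^{-1}$. On square roots this is Heron's map $y\mapsto y+c/y$, which does not involve $\Sigma$. The difficulty is to reach this regime quickly.

### 3.2. The schedule

Given $\delta\in(0,1)$, set

$$
L=\log\frac{\kappa m}{\delta},\qquad h=\frac1{C_1\sqrt L\log L},\qquad \gamma=h^4,\qquad c_t=\frac2\gamma(1-\gamma)^t .
$$

Let $N$ be the first index with $c_N\le h^2/\kappa$. Put $\beta=\delta\gamma/(\kappa mN)$ and $\varphi=\beta^{20}$.

> **Algorithm 1: Scheduled DMD**
>
> 1. *Opening.* From a random start, take one $\varphi$-step.
> 2. *Sweep.* For $t=0,\dots,N-1$, perform one cycle:
>    - Independently draw $c$ uniformly from $[c_t,(1+\gamma)c_t]$ and $c'$ uniformly from $[2c_t,(2+\gamma)c_t]$.
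>    - Take a $c$-step and then a $c'$-step (the *working steps*).
>    - Take two $\varphi$-steps (the *lifting steps*).
> 3. *Finish.* Set $(b,q)=(c_N,2h)$. While $mq^2>\varepsilon$, take a $b$-step and a $4b(1-\sqrt q)$-step, then replace $(b,q)$ by $(4bq,q^{4/3})$.

All stepsizes can be drawn before the run. They do not depend on $A$, $r_A$, $r$ or the starting point.

## 4. Benefits of scheduled DMD

**Theorem 2.** *There are absolute constants $C_0,C_1,a_0$ with the following property. Let $A$ be PSD with all nonzero eigenvalues in $[1/\kappa,1]$. Suppose that $1\le r_A\le r\le m/C_0$, and let $\delta,\varepsilon\in(0,1)$. With probability at least $1-\delta-3e^{-a_0m}$, Algorithm 1, run in exact arithmetic, ends with $f\le\varepsilon$. Its number of iterations is*

$$
O\Big(L^2\log^4L\cdot\log(\kappa L)+\log\log\frac m\varepsilon\Big).
$$

**Proof sketch:** Alternating $c$-steps and $2c$-steps have an explicit period-two orbit $W=c\,w(\Sigma/c)$. The function $w$ vanishes on $(0,3]$ and increases to $1$ on $[3,\infty)$. We show that

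$$
E_t=W_t/c_t-w(\Sigma/c_t)
$$

has norm at most $h$ throughout the sweep. The linearized cycle contracts except near the normalized eigenvalues $0$ and $3$. Near $0$, an exact recursion for the columns of a factor controls the error. The remaining error then concentrates near the bifurcation point $3$, where a quadratic term pushes the positive eigenvalues of $E_t$ down.

A negative eigenvalue can persist only if $W_t$ nearly vanishes in an unstable direction. We follow such a direction backwards in time, and find that $W$ must once have had an eigenvalue below $\varphi$. The lifting steps exclude this. At the end of the sweep $W\approx c_NI$, and the finish converges superlinearly. Appendix A.2 gives the full proof.

**Remark 3 (Discussion of Theorem 2).**

*(i) Rank and spectrum.* The proof uses spectral norms throughout and never assumes that $W_t$ commutes with $\Sigma$. Arbitrarily many eigenvalues may cross the bifurcation together.

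*(ii) Comparison with [1].* The dependence on both $\kappa$ and $m$ drops from polynomial to polylogarithmic, and $r=r_A$ is allowed. The theorem concerns varying stepsizes, so it does not decide the conjecture of [1] for a constant stepsize.

*(iii) Scope.* The objective is not monotone along the run. The lifting stepsize is a large polynomial in $\kappa m/\delta$. We make no claim about noise or floating-point arithmetic.

## 5. Limits of stepsize scheduling

The sweep visits every scale between $1$ and $1/\kappa$. When $m/r$ is bounded, this cost cannot be avoided.

**Theorem 4.** *There are absolute constants $C_0,a_0$ such that the following hold for $\kappa\ge2$.*

*(i) Suppose that $r_A\ge C_0$ and $4r_A\le r\le m/C_0$. Fix any deterministic or random sequence of real stepsizes, chosen independently of $A$ and of the random start. There is a PSD matrix $A$ of rank $r_A$, with extreme nonzero eigenvalues $1$ and $1/\kappa$, such that with probability at least $3/4$,*

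$$
f(X_t,\Theta_t)\ge\frac{a_0r}{m\kappa^2}\qquad\text{for all }t\le a_0\min\Big\{\frac{\log\kappa}{\log(m/r)},\ \log r_A\Big\}.
$$

*(ii) Let the nonzero eigenvalues of $A$ be $1,\frac12,\dots,2^{1-r_A}=1/\kappa$, and let the start satisfy $M=I/2$. Then every real stepsize sequence has $f(X_t,\Theta_t)\ge1/(32\kappa^2)$ for all $t\le a_0\log\kappa$.*

**Proof sketch:** A step that is very short for an eigenvalue barely moves its principal angle. A very long step rotates that angle by almost $\pi/2$. Neither brings it closer to a multiple of $\pi/2$, so each step is useful on only $O(\log(m/r))$ dyadic scales. We place most of the spectrum at a scale that the schedule misses.

Some upper restriction on $r$ is also necessary in Theorem 2.

**Theorem 5.** *Let $r=m-1$, $2\le r_A<m$ and $\kappa\ge4$. There is a PSD matrix $A$ of rank $r_A$, with extreme nonzero eigenvalues $1$ and $1/\kappa$, for which the following holds with probability at least $3/4$ over the random start. For every real stepsize sequence, including those that depend on $A$ and on the start,*

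$$
f(X_t,\Theta_t)\ge\frac{a_0}{\kappa^2m^3}\qquad\text{for all }t\le\min\{r_A-1,\sqrt\kappa\}.
$$

**Proof sketch:** The normal vector of $\mathrm{span}(X_t)$ is a polynomial of degree at most $t$ in $A$, applied to the initial normal vector. The classical Chebyshev argument then applies.

**Corollary 6.** *Let $\kappa$ be a large integer, and put $r_A=\kappa$, $m=4C_0\kappa$ and $\varepsilon=\kappa^{-6}$, with $C_0$ a large absolute integer. Consider all PSD matrices of this size and rank whose extreme nonzero eigenvalues are $1$ and $1/\kappa$. Let $T^*(r)$ be the least number of iterations within which some predetermined, possibly random, schedule reaches $f\le\varepsilon$ from a random start, with probability at least $1/2$ on each of them. Then*

$$
\Omega(\log\kappa)\le T^*(4r_A)\le O\big(\log^3\kappa\,(\log\log\kappa)^4\big),\qquad T^*(m-1)\ge\sqrt\kappa .
$$

This follows by substituting the parameters into Theorems 2, 4(i) and 5, with $\delta=1/4$.

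## 6. Conclusion

For exactly low-rank PSD matrices and $r_A\le r\le m/C_0$, predetermined stepsizes remove all polynomial dependence on $\kappa$, $m$ and $r_A$ from the iteration count of DMD. A logarithmic dependence on $\kappa$ remains necessary, and the square-root barrier returns at $r=m-1$. We have not closed the gap between $\log\kappa$ and $\log^3\kappa$. We also do not know whether a comparable schedule exists for sensing or completion.

# Appendix

## A. Deferred proofs

### A.1. Proof of Lemma 1

Let $F=U\Sigma^{1/2}$, so that $A=FF^\top$, $V=F^\top PF$ and $W=F^\top(I-P)F$. The bounds on $f$ follow from

$$
4f=\|(I-P)A\|_{\mathsf F}^2+\|PA(I-P)\|_{\mathsf F}^2,\qquad \|(I-P)A\|_{\mathsf F}^2=\mathsf{Tr}(\Sigma W).
$$

Put $B=F^\top X$, so that $BB^\top=V$. The new subspace is spanned by $cX+(I-P)FB$, whose Gram matrix is $c^2+B^\top WB$. Hence

$$
P_+F=\big(cPF+(I-P)FV\big)(c^2+WV)^{-1}(W+c).\tag{2}
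$$

Multiplying by $F^\top$ and using $V(c^2+WV)^{-1}=J$ gives $V_+$.

Let $X_\perp$ be an orthonormal basis of $\mathrm{span}(X)^\perp$. The columns of $cX_\perp-PAX_\perp$ are independent and orthogonal to the new subspace. The same computation applied to them gives $W_+$. ∎

### A.2. Proof of Theorem 2

The proof uses Lemmas 7–10 of Appendix B. We first fix small absolute constants $\rho,\theta,\sigma_*$, in this order. We then take $C_0\ge64/\sigma_*^2$, and finally take $C_1$ large. Set

$$
\xi=h^2\log(1/h),\qquad t_0=\lfloor1/(2\gamma)\rfloor,\qquad n=\lceil h^{-1}\log(c_0/\varphi)\rceil .
$$

We have $N=O(\gamma^{-1}\log(\kappa/h))$ and $\log(c_0/\varphi)=O(L+\log(1/h))$. Consequently $n\le t_0$, and

$$
n\xi^2/h\to0\quad\text{as }C_1\to\infty,\text{ uniformly in }L.\tag{3}
$$

Also $N\beta\le\gamma$, and $c_t\ge h^2/(2\kappa)\ge\beta$ for $t\le N$. In this proof, the subscript $t$ refers to the start of cycle $t$.

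**Step 0: random events and the opening.** By Lemma 10, except with probability $\delta/2+3e^{-a_0m}$, the start satisfies $\delta^2/(100km)\preceq M\preceq\sigma_*^2$. Then $V\succeq\beta^2$ and $W\succeq\beta$. By (1), the opening step gives $V/8\preceq W_+\preceq V$. Therefore

$$
W_0\succeq\varphi,\qquad I-M_0\preceq\sigma_*^2 .
$$

In cycle $t$, each working parameter is uniform on an interval of length $\gamma c_t$, independently of the current $V$. It lies within $\beta c_t$ of the spectrum of $V$ with probability at most $2k\beta/\gamma$. A union bound over the $2N$ working steps gives at most $\delta/2$. We exclude these events. The rest of the proof is deterministic.

**Step 1: the reference orbit.** Consider the scalar problem $\Sigma=\lambda$, with a $1$-step followed by a $2$-step. Primes on state variables count the steps taken. For $\lambda\ge3$, define $x,y\in(0,1]$ by

$$
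\lambda=4/x-x,\qquad y=x/(2-x).
$$

Let $R$ and $\Gamma$ be as in Lemma 7. Direct substitution gives the following table, and shows that $W''=W$.

| | $0<\lambda\le3$ | $\lambda\ge3$ |
|---|---|---|
| $W=:w(\lambda)$ | $0$ | $1-x$ |
| $(J,R,\tilde J)$, first step | $(\lambda,1,0)$ | $(4-x,\ x,\ x(1-x))/(2-x)^2$ |
| $\Gamma$, first step | $\lambda-2$ | $1$ |
| $(V',W')$ | $(\lambda,0)$ | $(4-x,\ 4/x-4)$ |
| $(J,R,\tilde J)$, second step | $(\lambda/4,1/2,0)$ | $(x(4-x),\ 2x,\ 4(1-x))/(4(2-x)^2)$ |
| $\Gamma$, second step | $\lambda-4$ | $-1$ |

Call a function of $\lambda>0$ *regular* if it is bounded and Lipschitz in $\log\lambda$, with absolute constants. All entries of the table except $W'$ are regular, and so are $(W+1)^{-1}$ and $(W'+2)^{-1}$.

Let $\alpha=15/2$ and $p(\lambda)=(1-\lambda)(1-\lambda/2)$. Define

$$
d(\lambda)=\begin{cases}3-\lambda,&\lambda\le3,\\1-y,&\lambda\ge3,\end{cases}
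\qquad
\Lambda(\lambda)=\begin{cases}(p(\lambda)-1)/\alpha,&\lambda\le3,\\w(\lambda),&\lambda\ge3.\end{cases}
$$

Then $\Lambda=w-\Lambda_-$, where $\Lambda_-=\max(-\Lambda,0)\le9/(8\alpha)$. Also $w\le d$. Every regular $g$ satisfies $|g(\lambda)-g(3)|\le Cd(\lambda)$.

Put $\bar W_t=W_t/c_t$ and $E_t=\bar W_t-w(\Sigma/c_t)$. We prove by induction that

$$
\|E_t\|\le h,\qquad M_t\succeq I/2,\qquad W_t\succeq\varphi\qquad(0\le t\le N).\tag{4}
$$

For $t\le t_0$ we have $c_t\ge1/\gamma$, so $\|E_t\|\le\gamma$ automatically. In particular, (4) holds at $t=0$. In Steps 2–6, assume that (4) holds up to some $t<N$.

**Step 2: expansion of a cycle.** Let $s\le t$. By (1) and Step 0, each working step of cycle $s$ satisfies

$$
\|V_+^{-1}\|\le\|V^{-1}\|+\frac1{4c_s},\qquad \|W_+^{-1}\|\le\beta^{-4}+9\beta^{-2}\|W^{-1}\| .
$$

After both working steps, $V\succeq\beta$ and $W\succeq\beta^6\varphi$. Lemma 8 therefore applies to the lifting steps. In particular, $W_{t+1}\succeq\varphi$.

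Within cycle $s$, divide $A$ and the step parameters by $c_s$. This leaves the iterates unchanged, and the working parameters become $c=1+O(\gamma)$ and $c'=2+O(\gamma)$. Functions of $\lambda$ are evaluated at $\Sigma/c_s$.

The matrix $\mathcal H$ of Lemma 7 differs from its reference value by $\mathrm{diag}(E_s,E_s)+O(\gamma)$. The blocks of the reference inverse are regular. Expand $\mathcal H^{-1}$ in a Neumann series for each working step. The lifting steps and the change from $c_s$ to $c_{s+1}$ contribute $O(\gamma)$. We obtain

$$
E_{s+1}=\mathcal L_sE_s+\mathcal Q_s(E_s)+O(h^3).\tag{5}
$$

Here $\mathcal L_sE$ is a fixed finite sum of terms $g_1Eg_2$, and $\mathcal Q_s(E)$ is a fixed finite sum of terms $g_1Eg_2Eg_3$. All the $g_i$ are regular.

To first order, one step sends a perturbation $E$ of $W$ to

$$
-E+c^2(J-R)E(J-R)+c^2(R+\tilde J)E(R+\tilde J).
$$

For $\lambda\le3$, the pair $c(J-R,R+\tilde J)$ equals $(\lambda-1,1)$ in the first step and $(\lambda/2-1,1)$ in the second. For $\lambda\ge3$, the two pairs are $(1+y,y)$ and $(y,1+y)/2$. Hence $\mathcal L_s$ multiplies the entry indexed by normalized eigenvalues $\lambda,\tilde\lambda$ by the symmetric function

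$$
\chi(\lambda,\tilde\lambda)=\begin{cases}
p(\lambda)p(\tilde\lambda),&\lambda,\tilde\lambda\le3,\\
\big(1-\lambda(1+\tilde y)/2\big)\big(1-\lambda\tilde y/2\big),&\lambda\le3\le\tilde\lambda,\\
v(v-3)/4,\quad v=y+\tilde y+2y\tilde y,&\lambda,\tilde\lambda\ge3 .
\end{cases}
$$

For $\rho\le1/2$ we claim that

$$
|\chi(\lambda,\tilde\lambda)|\le1-\rho\,d(\lambda)/6\qquad(\lambda,\tilde\lambda\ge\rho).\tag{6}
$$

In all three cases $\chi\ge-9/16$, so only the upper bound needs checking.

- In the first case, use $|p(\lambda)|\le1-\lambda(3-\lambda)/3$.
- In the second, convexity in $\tilde y$ gives $\chi\le1-\frac\lambda2\big(\tilde y(3-\lambda)+1-\tilde y\big)\le1-\frac\rho6\max\{d(\lambda),d(\tilde\lambda)\}$.
- In the third, $0\le v\le4-3d(\lambda)$, so $\chi\le v/4\le1-\frac34d(\lambda)$.

The formula for $\chi$ also gives

$$
1-\chi(3,\lambda)=\alpha|\Lambda(\lambda)|+O(d(\lambda)^2).\tag{7}
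$$

This is exact for $\lambda\le3$. For $\lambda\ge3$, use $\chi(3,\lambda)=(4-3d)(1-3d)/4$ and $w=d/(2-d)$.

Finally, consider the scalar problem with $\lambda=3$ and $W=\omega$ small. Then (1) gives

$$
W'=4\omega-16\omega^2+O(\omega^3),\qquad W''=\omega-15\omega^2+O(\omega^3).\tag{8}
$$

Thus the coefficients $g_1(3)g_2(3)g_3(3)$ of $\mathcal Q_s$ sum to $-15$.

**Step 3: small eigenvalues.** Let $Z,\hat Z$ be as in Lemma 7, and let $\Pi_u$ project onto the coordinates with $\lambda_j<\rho c_u$. We prove that

$$
\|Z_u\Sigma^{-1/2}\Pi_u\|\le C(\sigma_*+\gamma)\quad(u\le t+1),\qquad \|E_u\Pi_u\|\le Ch^2\quad(u\le t).\tag{9}
$$

Work in the normalized units of a cycle $s\le t$. By Lemma 7, its two working steps have the form $Z\mapsto Z-GZ\Sigma$, with matrices $G=(I-S)/c$ and $G'=(I-S')/c'$. Here

$$
S=Z(W+c)^{-1}\hat Z^\top,\qquad S'=Z(W+c)^{-1}B\hat Z^\top,\qquad B=(V-c)(W'+c')^{-1}(I+\Gamma/c).
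$$

The identity

$$
(V-c)(W'+c')^{-1}=I+(\Gamma+c-c')(W'+c')^{-1}\tag{10}
$$

shows that $B$ is within $O(h)$ of its reference value. That value is $(\lambda-1)^2/2$ for $\lambda\le3$, and $2$ for $\lambda\ge3$. Since $(W+c)^{\pm1/2}=(w+1)^{\pm1/2}+O(h)$,

$$
\|(W+c)^{-1/2}B(W+c)^{1/2}\|\le2+O(h).
$$

By (4) and Lemma 7, $Z^\top Z\preceq2W$, $\hat Z^\top\hat Z\preceq W$ and $W\preceq1+h$. Therefore

$$
\|Z(W+c)^{-1/2}\|\le1+O(h),\qquad \|\hat Z(W+c)^{-1/2}\|\le2^{-1/2}+O(h).
$$

It follows that $G$ and $G'$ are bounded, and that

$$
\|G+G'-\tfrac32\|\le\|S\|+\tfrac12\|S'\|+O(\gamma)\le\sqrt2+O(h)\le1.45 .
$$

Return to the original units. The working steps multiply column $j$ of $Z_s\Sigma^{-1/2}$ by $\mathcal C_s(\lambda_j)$, where

$$
\mathcal C_s(z)=(I-zG'/c_s)(I-zG/c_s).
$$

Take $\rho$ and $\theta$ small. Whenever $0<\lambda\le\rho c_s$ and $z\in\mathbb C$ satisfies $|z-\lambda|\le\theta\lambda$, we then have

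$$
\|\mathcal C_s(z)\|\le1-\frac{\lambda}{40c_s},\qquad \|\mathcal C_s(z)-I\|\le\frac{C\lambda}{c_s}.
$$

On the columns selected by $\Pi_u$, every product $\mathcal C_{u-1}\cdots\mathcal C_s$ therefore satisfies both hypotheses of Lemma 9, with $\tau=\frac1{40}\sum_{i=s}^{u-1}c_i^{-1}$.

Initially $\|Z_0\Sigma^{-1/2}\|\le2\sigma_*$, and each pair of lifting steps adds a perturbation of norm at most $\beta$. Apply Lemma 9 to the initial matrix and to each perturbation. Since $N\beta\le\gamma$, this proves the first bound in (9).

The second bound is automatic for $u\le t_0$. For $u>t_0$ we have $\sum_{i<u}c_i^{-1}\ge1/(5\gamma c_u)$. Apply Lemma 9 with exponent $1/2$ to the initial matrix, and treat the perturbations as before. This gives

$$
\|Z_u\Pi_u\|\le C\sqrt{\gamma c_u}+CN\beta\sqrt{c_u}\le Ch^2\sqrt{c_u}.
$$

Now use $E_u\Pi_u=W_u\Pi_u/c_u$, $W_u\preceq Z_u^\top Z_u$ and $\|W_u\|\le2c_u$.

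**Step 4: the error concentrates at the bifurcation.** Let $D_u=d(\Sigma/c_u)$. We prove that

$$
\|E_uD_u\|\le C\xi\qquad(u\le t).\tag{11}
$$

We may assume $u>t_0$. Put $\Pi=I-\Pi_u$.

On each of the ranges $\rho\le\lambda<3$ and $\lambda>3$, the function $\chi(\lambda,\tilde\lambda)$ is a quadratic polynomial in $d=d(\lambda)$ with bounded coefficients. Let $\tilde\lambda\ge\rho$, and let $\theta$ be small. By (6), this polynomial has modulus at most $1-\rho d/12$ on the complex disc of radius $\theta d$ about $d$.

Apply Lemma 9 with exponent $1$ to the columns in each range. The matrix polynomial is diagonal, with the $j$-th powers of these quadratics as its entries. Columns with $\lambda=3$ are annihilated by $D_u$. For every matrix $Y$ and every $j\ge0$, we get

$$
\|\Pi(\mathcal L_u^jY)\Pi D_u\|\le\frac{C\|Y\|}{j+1}.
$$

Let $n_1=\lceil1/h\rceil$. For $u-n_1\le s<u$, regularity gives $\|\mathcal L_s-\mathcal L_u\|\le C\gamma n_1$. Hence (5) reads $E_{s+1}=\mathcal L_uE_s+O(h^2)$. Unrolling this recursion yields

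$$
\|\Pi E_u\Pi D_u\|\le\frac{Ch}{n_1}+Ch^2\sum_{j<n_1}\frac1{j+1}\le C\xi .
$$

Together with (9), this proves (11).

Consequently $gE_u=g(3)E_u+O(\xi)$ for every regular $g$, and likewise for $E_ug$. By (5), (8) and $\chi(3,3)=1$,

$$
E_{u+1}=E_u+O(\xi),\qquad \mathcal Q_u(E_u)=-15E_u^2+O(h\xi)\qquad(u\le t).\tag{12}
$$

**Step 5: $W_t$ is not small in an unstable direction.** Suppose that $t\ge t_0$, and write $\Lambda_s=\Lambda(\Sigma/c_s)$. We claim that no unit vector $e$ satisfies

$$
\langle e,\Lambda_te\rangle\ge h/2\qquad\text{and}\qquad\langle e,\bar W_te\rangle\le h^{3/2}.\tag{13}
$$

By Lemma 7, the working steps of cycle $s$ multiply $Z$ on the right by

$$
K_s=(W+c)^{-1}(V-c)(W'+c')^{-1}(V'-c').
$$

Using (10), this matrix can be expanded as in Step 2. Its reference value is $p(\lambda)$ for $\lambda\le3$, and $1$ for $\lambda\ge3$. In the scalar setting of (8), it equals $1-\alpha\omega+O(\omega^2)$. By (11) and (12),

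$$
K_s=I+\alpha(\Lambda_s-\bar W_s)+O(\xi)=I+\alpha(\Lambda_{s+1}-\bar W_{s+1})+O(\xi).\tag{14}
$$

*One backward step.* Let $s<t$, and drop the index $s+1$ from $\Lambda,\bar W,w,E$. Suppose that a unit vector $e$ has

$$
\ell:=\langle e,\Lambda e\rangle\ge h/4,\qquad \omega:=\langle e,\bar We\rangle\le4h^{3/2}.
$$

Then $\ell\le\langle e,we\rangle\le2h$, and

$$
\|K_se\|\ge\langle e,K_se\rangle\ge1+\alpha(\ell-\omega)-C\xi\ge1+h.\tag{15}
$$

Put $z=K_se-(1+\alpha\ell)e$. By (14),

$$
z=\alpha(\Lambda-\ell-\bar W)e+O(\xi)=-\alpha(\Lambda_-+E+\ell)e+O(\xi).
$$

We have $w^{1/2}\Lambda_-=0$ and $\ell\|w^{1/2}e\|\le Ch^{3/2}$. By (11), $\|w^{1/2}E\|^2=\|EwE\|\le Ch\xi$. Thus $\|w^{1/2}z\|\le C\sqrt{h\xi}$. Since $0\preceq\bar W\preceq w+h$, Cauchy–Schwarz gives

$$
|\langle\bar We,z\rangle|\le\sqrt\omega\,\big(C\sqrt{h\xi}+\sqrt h\,\|z\|\big).
$$

Using $\langle e,(\Lambda-\ell)e\rangle=0$ and $\alpha\Lambda\succeq-9/8$, we find

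$$
\begin{aligned}
\alpha\langle K_se,(\Lambda-\ell)K_se\rangle
&=2(1+\alpha\ell)\langle\alpha(\Lambda-\ell)e,z\rangle+\alpha\langle z,(\Lambda-\ell)z\rangle\\
&\ge\tfrac78\|z\|^2-C|\langle\bar We,z\rangle|-C\xi\|z\|\\
&\ge-C\big(\xi^2+\sqrt{\omega h\xi}\big).
\end{aligned}
$$

The last line minimizes over $\|z\|$ and uses $h\omega\le\xi$. Also $\|\Lambda_s-\Lambda_{s+1}\|\le C\gamma\le C\xi^2$. Hence the Rayleigh quotient of $\Lambda_s$ at $K_se$ is at least

$$
\ell-C\big(\xi^2+\sqrt{\omega h\xi}\big).\tag{16}
$$

*Iteration.* Suppose that $e_t$ satisfies (13), and define $e_s=K_se_{s+1}$ for $t-n\le s<t$. Lemma 8 gives

$$
Z_{s+1}^\top Z_{s+1}\succeq(1-\beta)K_s^\top Z_s^\top Z_sK_s .
$$

Since $W_s\preceq Z_s^\top Z_s\preceq2W_s$ and $c_s\ge c_t$, it follows that

$$
\langle e_s,\bar W_se_s\rangle\le2(1-\beta)^{-n}h^{3/2}\le4h^{3/2}.\tag{17}
$$

Apply (15)–(17) inductively to the normalized vectors. For every $j\le n$, we obtain $\|e_{t-j}\|\ge(1+h)^j$. The Rayleigh quotient of $\bar W_{t-j}$ at $e_{t-j}$ is therefore at most $4h^{3/2}(1+h)^{-2j}$. The Rayleigh quotient of $\Lambda_{t-j}$ is at least

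$$
\frac h2-Cn\xi^2-Ch^{3/4}\sqrt{h\xi}\sum_{i\ge0}(1+h)^{-i}
\ \ge\ \frac h2-Cn\xi^2-Ch^{5/4}\sqrt{\log(1/h)}\ \ge\ \frac h4,
$$

by (3). Thus the hypotheses of the backward step persist.

At $j=n$, the matrix $\bar W_{t-n}$ has a Rayleigh quotient below $e^{-hn}\le\varphi/c_0$. This contradicts $W_{t-n}\succeq\varphi$, and proves the claim.

**Step 6: closing the induction.** Suppose that $E_{t+1}e=\zeta e$, with $\|e\|=1$ and $|\zeta|>h$. Then $t\ge t_0$. Drop the index $t$. By (11) and (12),

$$
|\zeta|\le2h,\qquad Ee=\zeta e+O(\xi),\qquad \|De\|\le C\xi/h .
$$

In a term $g_1Eg_2$ of $\mathcal LE$, write $g_i=g_i(3)+\hat g_i$. Then $\|\hat g_ie\|\le C\xi/h$ and $\|E\hat g_i\|\le C\xi$. Hence

$$
\langle e,g_1Eg_2e\rangle=g_1(3)g_2(3)\langle e,Ee\rangle+\zeta\big\langle e,\big(g_1(3)\hat g_2+g_2(3)\hat g_1\big)e\big\rangle+O(\xi^2/h).
$$

Summing over the terms gives

$$
\langle e,(\mathcal LE)e\rangle=\langle e,Ee\rangle+2\zeta\langle e,(\chi(3,\cdot)-1)e\rangle+O(\xi^2/h).
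$$

Combining this with (5), (7) and (12), we obtain

$$
\zeta=\langle e,Ee\rangle-15\,\zeta\,\big(\langle e,|\Lambda|e\rangle+\zeta\big)+O(\xi^2/h).\tag{18}
$$

If $\zeta>h$, then (18) gives $\zeta\le h-15h^2+Ch^3\log^2(1/h)<h$, a contradiction.

If $\zeta<-h$, then $\zeta<\langle e,Ee\rangle$, and (18) forces

$$
\langle e,|\Lambda|e\rangle+\zeta\le Ch^2\log^2(1/h).
$$

The left side equals $\langle e,\bar We\rangle+\langle e,\Lambda_-e\rangle+O(\xi)$. Both of these nonnegative terms are therefore at most $h^{3/2}$. It follows that

$$
\langle e,\Lambda e\rangle=\langle e,(\bar W-E-\Lambda_-)e\rangle\ge h/2 .
$$

So $e$ satisfies (13), which is impossible. We conclude that $\|E_{t+1}\|\le h$.

The matrix $I-M_{t+1}=\Sigma^{-1/2}W_{t+1}\Sigma^{-1/2}$ is PSD. Its norm is at most the sum of the norms of its two diagonal blocks with respect to $\Pi_{t+1}$. By (9) and $w(\lambda)/\lambda\le1/3$,

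$$
\|I-M_{t+1}\|\le C(\sigma_*+\gamma)^2+\tfrac13+h/\rho\le\tfrac12 .
$$

This completes the proof of (4).

**Step 7: the finish.** We maintain

$$
\|W/b-I\|\le q,\qquad \kappa b\le q^2 .\tag{19}
$$

This holds for $(b,q)=(c_N,2h)$, by (4) and $0\le1-w(\lambda)\le4/\lambda$.

Under (19), $V\succeq1/(2\kappa)$, so $b^2V^{-1}\preceq2q^2b$. Also

$$
(W+b)^2W^{-1}=4b+(W-b)^2W^{-1}.
$$

By (1), the $b$-step gives $V'=4b(I+O(q^2))$, and hence $W'\succeq1/(2\kappa)$. The next step gives

$$
W''=4b\big(\sqrt q+O(q^2)\big)\big(I+O(q^2)\big)\big(\sqrt q+O(q^2)\big)=4bq\big(I+O(q^{3/2})\big).
$$

Since $q\le2h$ is small, (19) holds for $(4bq,q^{4/3})$.

By Lemma 1 and (19), $f\le kb\le mq^2$. The loop ends after $O(\log\log(m/\varepsilon))$ passes. The opening and the sweep take $1+4N=O(L^2\log^4L\cdot\log(\kappa L))$ steps. ∎

### A.3. Proof of Theorem 4

*(i)* Fix $U$, and let $T$ be the integer part of the stated horizon. By Lemma 10, for $C_0$ large we have $r/(64m)\preceq M_0\preceq1/2$ with probability at least $0.9$. Put $u_*=r/(128m)$, so that $M_0(I-M_0)\succeq u_*$.

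The interval $[1/\kappa,1]$ contains at least $\log_2\kappa$ powers of two. For $a_0$ small, Lemma 11 shows that the first $T$ steps touch at most a tenth of them. By averaging, some fixed power of two $\lambda\in[1/\kappa,1]$ is untouched with probability at least $0.9$. Both events hold together with probability at least $0.8$, and we work on their intersection.

Run DMD on the comparison matrix $A^\circ=\lambda UU^\top$. By (1), $M_t^\circ$ is a function of $M_0$, and each of its eigenvalues follows the scalar recursion. Lemma 11 gives $W_t^\circ\succeq\lambda u_*/2$ for $t\le T$.

Now take $\Sigma=\mathrm{diag}(1,\lambda,\dots,\lambda,1/\kappa)$, with the same start and stepsizes. Let $n_t$ be the larger of the ranks of $V_t-V_t^\circ$ and $W_t-W_t^\circ$. Initially only two rows and two columns differ, so $n_0\le4$.

Rank differences are subadditive under products and are preserved by inversion. The first formula in (1), together with $W=\Sigma-V$, therefore gives $n_{t+1}\le5n_t+2$. Steps with $\eta=0$ change nothing. For $a_0$ small, $n_t\le4\cdot6^t<k$ for all $t\le T$.

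Hence $W_t-W_t^\circ$ has a nonzero kernel, and $\|W_t\|\ge\lambda u_*/2$. Lemma 1 gives $f\ge u_*/(8\kappa^2)$.

*(ii)* Here $M_t$ stays diagonal, and its entries follow the scalar recursion. Apply Lemma 11 with $u_*=1/4$. For $a_0$ small, some eigenvalue $\lambda_j$ is untouched, so $1-(M_t)_{jj}\ge1/8$. Lemma 1 gives $f\ge\lambda_j^2/32$. ∎

### A.4. Proof of Theorem 5

Let $n=\min\{k-1,\lfloor\sqrt\kappa\rfloor\}$. Give $A$ as nonzero eigenvalues the $n+1$ extremal points of the Chebyshev polynomial $T_n$, rescaled to $[1/\kappa,1]$. Repeat points as needed to reach rank $k$. Both endpoints occur.

The Lagrange basis polynomials for these points have alternating signs at $0$. Every polynomial $p$ of degree at most $n$ therefore satisfies

$$
|p(0)|\le T_n\Big(\frac{\kappa+1}{\kappa-1}\Big)\max_j|p(\lambda_j)|
\le\Big(1+\frac4{\sqrt\kappa}\Big)^n\max_j|p(\lambda_j)|\le e^4\max_j|p(\lambda_j)| .
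$$

Let $y_t$ be a unit normal to $\mathrm{span}(X_t)$. By the last paragraph of Appendix A.1, $y_{t+1}$ is proportional to

$$
(1+\eta_t\,y_t^\top Ay_t)\,y_t-\eta_tAy_t .
$$

For $t\le n$ it follows that $y_t=p(A)y_0$ with $\deg p\le n$, however the steps were chosen. Since $y_0$ and $y_t$ are unit vectors, some $j$ has $|p(\lambda_j)|\ge e^{-4}$.

The vector $y_0$ is uniform on the sphere. For each column $u_j$ of $U$, we have $\Pr(|\langle u_j,y_0\rangle|\le\tau/\sqrt m)\le C\tau$. With probability at least $3/4$, all $k$ columns therefore satisfy $\langle u_j,y_0\rangle^2\ge1/(Cmk^2)$. This event does not depend on the steps. On it, Lemma 1 gives

$$
f\ge\tfrac14\max_j\lambda_j^2\,p(\lambda_j)^2\langle u_j,y_0\rangle^2\ge\frac{a_0}{\kappa^2m^3}.\qquad∎
$$

## B. Useful lemmas

**Lemma 7.** *Consider a $c$-step with $c>0$ and $V\succ0$. Put*

$$
R=c(c^2+VW)^{-1},\qquad \Gamma=c^2(J-\tilde J-R-R^\top),\qquad \mathcal H=\begin{pmatrix}W&c\\c&-V\end{pmatrix}.
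$$

*Then*

$$
\mathcal H^{-1}=\begin{pmatrix}J&R\\R^\top&-\tilde J\end{pmatrix},\qquad V_+=W+2c+\Gamma,\qquad W_+=V-2c-\Gamma .
$$

*Define $\hat Z=(I-UU^\top)PU\Sigma^{1/2}$ and $Z=\hat ZV^{-1}\Sigma$. Then $Z^\top Z=\Sigma^{1/2}(M^{-1}-I)\Sigma^{1/2}$, and*

$$
\hat Z^\top\hat Z\preceq W\preceq Z^\top Z\preceq W/\lambda_{\min}(M).
$$

*These matrices evolve according to*

$$
\hat Z_+=-\hat Z(I+\Gamma/c),\qquad Z_+=Z(W+c)^{-1}(c-V)=Z-GZ\Sigma,
$$

*where $G=\big(I-Z(W+c)^{-1}\hat Z^\top\big)/c$.*

*Proof.* The matrices $J$ and $\tilde J$ are symmetric, and

$$
JW+cR=I,\qquad RV=cJ,\qquad WR=c\tilde J,\qquad \tilde JV+cR^\top=I .
$$

These identities give $\mathcal H^{-1}$. Substituting them in (1) gives $V_+$, and hence $W_+=\Sigma-V_+$. They also give

$$
(V-c)(c^2+WV)^{-1}(W+c)=(J-R^\top)(W+c)=I+\Gamma/c .
$$

Next, $\hat Z^\top\hat Z=V-V\Sigma^{-1}V=\Sigma^{1/2}M(I-M)\Sigma^{1/2}$. This yields the formula for $Z^\top Z$, the three inequalities, and the identity $\hat Z^\top Z=W$.

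Multiplying (2) by $I-UU^\top$ gives $\hat Z_+=\hat Z(c-V)(c^2+WV)^{-1}(W+c)$, as claimed. By (1),

$$
Z_+=Z\Sigma^{-1}(c-V)(W+c)^{-1}\Sigma=Z\big(I-(W+c)^{-1}\Sigma\big).
$$

Finally, $\hat Z^\top Z=W$ implies $GZ=Z(W+c)^{-1}$. ∎

**Lemma 8.** *Let $\beta$ be sufficiently small and $\varphi=\beta^{20}$. Suppose that $\Sigma\preceq I$, $V\succeq\beta$ and $W\succeq\beta^6\varphi$. After two $\varphi$-steps,*

$$
W''\succeq\varphi,\quad \|W''-W\|\le3\beta^{13},\quad \|(Z''-Z)\Sigma^{-1/2}\|\le\beta,\quad Z''^\top Z''\succeq(1-\beta)Z^\top Z .
$$

*Proof.* Put $\nu=\beta^{13}$ and $H=W+2\varphi+\varphi^2W^{-1}$. Then $4\varphi\preceq H\preceq W+\nu$. Since $\varphi^2V^{-1}\preceq\nu W$, formula (1) gives

$$
(1-\nu)H\preceq V'\preceq H .
$$

In particular, $W'\succeq\beta/2$, and $\Gamma=V'-W-2\varphi$ has norm at most $2\nu$.

Now $\varphi^2W'^{-1}\preceq\nu V'$, so (1) also gives $(1-\nu)(V'-2\varphi)\preceq W''\preceq V'$. Using $W+\varphi^2W^{-1}\succeq2\varphi$, we obtain

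$$
(1-3\nu)(W+\varphi^2W^{-1})\preceq W''\preceq W+\nu .
$$

This proves the first two claims.

We have $V-\varphi=W'+\varphi+\Gamma$ and $V'-\varphi=W+\varphi+\Gamma$. By Lemma 7,

$$
Z''-Z=Z(W+\varphi)^{-1}\,\Gamma\,(W'+\varphi)^{-1}\Sigma .
$$

Since $Z^\top Z\preceq W/\beta$, we have $\|Z(W+\varphi)^{-1}\|\le(4\beta\varphi)^{-1/2}$. The third claim follows from $(4\beta\varphi)^{-1/2}\cdot2\nu\cdot2/\beta=2\beta^{3/2}$.

Finally, $(Z^\top Z)^{-1}=W^{-1}-\Sigma^{-1}$. Also $W''^{-1}\preceq(1+4\nu)W^{-1}$ and $W^{-1}\preceq\beta^{-1}(Z^\top Z)^{-1}$. Thus $(Z''^\top Z'')^{-1}\preceq(1+4\nu/\beta)(Z^\top Z)^{-1}$, which proves the last claim. ∎

The next lemma converts columnwise bounds into spectral-norm bounds with no dimension factor. It is a variant of the analytic estimates used for power-bounded operators [20].

**Lemma 9.** *Let $S=\mathrm{diag}(s_j)\succ0$, let $Y$ have columns $y_j$, and let $\mathcal P(z)$ be a square matrix polynomial. Let $Y_{\mathcal P}$ have columns $\mathcal P(s_j)y_j$. Fix $\theta\in(0,1)$ and $\tau>0$, and suppose that $\|\mathcal P(z)\|\le e^{-\tau s_j}$ on each disc $|z-s_j|\le\theta s_j$. Then*

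$$
\|Y_{\mathcal P}S^b\|\le C_\theta\,\tau^{-b}\|Y\|\qquad\text{for }b\in\{\tfrac12,1\}.
$$

*If also $\|\mathcal P(z)-I\|\le B\tau s_j$ on each disc, then $\|Y_{\mathcal P}\|\le C_\theta(1+B)\|Y\|$.*

*Proof.* Group the $s_j$ into geometric intervals of ratio $1+\theta/2$. Consider one group, with largest element $s$ and submatrices $Y_g,S_g$. Expand $\mathcal P(z)=\sum_l\mathcal P_l(z-s)^l$. Cauchy's estimate gives $\|\mathcal P_l\|\le e^{-\tau s}(\theta s)^{-l}$.

The corresponding block of $Y_{\mathcal P}$ is $\sum_l\mathcal P_lY_g(S_g-s)^l$, and $\|S_g-s\|\le\theta s/2$. Its norm is therefore at most $2e^{-\tau s}\|Y\|$. The sum of $s^be^{-\tau s}$ over the groups is at most $C_\theta\tau^{-b}$. This proves the first claim.

For the second claim, the groups with $s>1/\tau$ contribute at most $C_\theta\|Y\|$. On the other groups, apply the same expansion to $\mathcal P-I$. Together they differ from the corresponding columns of $Y$ by at most $\sum 2B\tau s\|Y\|\le C_\theta B\|Y\|$. ∎

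**Lemma 10.** *Let $0<\sigma_*\le1/2$ and $k\le r\le\sigma_*^2m/64$. Except with probability $\delta/2+3e^{-\sigma_*^2m/32}$, a random start satisfies*

$$
\frac{\delta^2}{100km}\preceq M\preceq\sigma_*^2 .
$$

*If $r\ge4k$, then $r/(64m)\preceq M\preceq\sigma_*^2$, except with probability $e^{-r/32}+3e^{-\sigma_*^2m/32}$.*

*Proof.* We use two facts about standard Gaussian matrices.

- For a $p\times q$ matrix with $p\ge q$, each of the events $\sigma_{\max}>\sqrt p+\sqrt q+\tau$ and $\sigma_{\min}<\sqrt p-\sqrt q-\tau$ has probability at most $e^{-\tau^2/2}$ [18].
- For a $k\times k$ matrix, $\Pr(\sigma_{\min}\le\tau/\sqrt k)\le2.35\,\tau$ [19].

Write $X=\Omega(\Omega^\top\Omega)^{-1/2}$ with $\Omega$ an $m\times r$ standard Gaussian matrix. Then $M=(U^\top\Omega)(\Omega^\top\Omega)^{-1}(U^\top\Omega)^\top$, and $U^\top\Omega$ is standard Gaussian.

Take $\tau=\sigma_*\sqrt m/4$ in the first fact. Outside three exceptional events, the singular values of $\Omega$ lie in $[\sqrt m/2,2\sqrt m]$, and $\|U^\top\Omega\|\le\sigma_*\sqrt m/2$. This gives the upper bound.

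The second fact, applied to a square block, gives $\sigma_{\min}(U^\top\Omega)\ge\delta/(5\sqrt k)$ except with probability $\delta/2$. If $r\ge4k$, the first fact gives $\sigma_{\min}(U^\top\Omega)\ge\sqrt r/4$ except with probability $e^{-r/32}$. These yield the two lower bounds. ∎

**Lemma 11.** *Fix $u_*\in(0,1/4]$ and real stepsizes $\eta_0,\dots,\eta_{T-1}$. Put $\psi(g)=|g|/(1+g^2u_*/2)$, and call $\lambda>0$ touched if $\sum_t\psi(\eta_t\lambda)>1/8$. At most $CT\log(1/u_*)$ powers of two are touched. If $\lambda$ is untouched and the scalar problem $\Sigma=\lambda$ starts with $M_0(1-M_0)\ge u_*$, then $M_t(1-M_t)\ge u_*/2$ for all $t\le T$.*

*Proof.* Since $\psi(g)\le\min\{|g|,2/(|g|u_*)\}$, every $\eta$ satisfies

$$
\sum_{j\in\mathbb Z}\min\{1,\psi(2^j\eta)\}\le C\log(1/u_*).
$$

Sum this over the steps. Each touched power of two contributes more than $1/8$, which proves the first claim.

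For the second, put $u=M(1-M)$ and $g=\eta\lambda$. By (1),

$$
\sqrt{\frac{u_+}{u}}=\frac{|1+g(1-2M)-g^2u|}{1+g^2u}\ge1-\frac{2|g|}{1+g^2u}.
$$

Here we used $|1-g^2u|\ge(1-|g|\sqrt u)^2$ and $2\sqrt u\le1$. As long as $u\ge u_*/2$, it follows that $u_+\ge u\,(1-4\psi(g))$. By induction,

$$
u_t\ge u_*\Big(1-4\sum_{s<t}\psi(\eta_s\lambda)\Big)\ge\frac{u_*}2.\qquad∎
$$
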